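# Convergence of Primal Subspace Correction to the Minimizer Is Undecidable for Isotropic L¹-L²-TV Denoising

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation (TV) minimization were proposed in [5, 6] and extended by Hintermüller and Langer [8, 9] to combined $\ell^1$-$\ell^2$ data terms. Since the total variation couples the subspaces non-smoothly, such methods may converge to a point which is not a minimizer; see the counterexamples in [4, 11]. Decompositions of the dual problem avoid this failure, cf. [7]. For the primal methods, [9] gives an a posteriori estimate, which bounds the error of a limit point by Lagrange multipliers taken at that limit.

In this paper we show that this estimate cannot be improved to an exact criterion computable from the data. The obstruction already occurs in pure denoising with the isotropic total variation, where the image is the only input. We fix a sufficiently large grid, two sufficiently wide stripes with or without overlap, and an $\ell^1$-weight $0<\alpha_S<1/\sqrt2$. We then construct images with algebraic grey values on which the sequential or the parallel algorithm of [9], started at zero and run in exact arithmetic, simulates a counter machine. If the machine halts, the iterates converge to the minimizer. Otherwise they converge to an image at a fixed positive distance from it. Hence convergence to the minimizer is undecidable, the limit is not computable, and the number of iterations has no computable bound. For the anisotropic total variation, in contrast, the limit is computable.

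The closest result known to us is due to Boche, Pohl and Poor [2]. They construct computable functions, convex in each variable, for which block Gauss–Seidel iterations cannot be stopped with a guaranteed error. Here the objective is a standard strongly convex model, and the computation has to be carried out by the total variation itself. We borrow the simulation of machines by piecewise linear maps from [10, 14], its use at a geometrically shrinking scale from [1], and the removal of wire crossings from planar Boolean circuits [12].

## 2 Notations

Let $\Omega=\{1,\dots,N\}^2$ and $H=\mathbb R^\Omega$. The first coordinate points to the right and the second upwards. We take step size $1$, since a step size $h$ in [9] amounts to multiplying both data weights by $h$. The gradient $\nabla$ consists of forward differences, which are set to zero where they would leave $\Omega$. Thus $\nabla u(x)$ depends on the *stencil*
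$$\Delta(x)=\{x,\ x+(1,0),\ x+(0,1)\}.$$

We write $\nabla^*$ for the adjoint, $|\cdot|$ for the Euclidean norm in $\mathbb R^2$, and $\|\cdot\|_p$ for the $\ell^p$-norms. A set $U\subset\Omega$ has cardinality $|U|$ and characteristic function $1_U$. Further, $t_+=\max\{t,0\}$, $\mathbf 1$ is the vector of ones, and $\mathbf e_j$ is the $j$-th unit vector.

Algorithms receive real algebraic numbers in their usual finite encoding. First-order statements about the real field with such parameters are decidable [15].

## 3 Subspace Correction Approaches

We consider the functional of [9] with both operators equal to the identity and a single datum $g\in H$,
$$J(u)=\alpha_S\|u-g\|_1+\alpha_T\|u-g\|_2^2+\sum_{x\in\Omega}|\nabla u(x)|. \tag{1}$$
Its surrogate is $J^s(u,\bar u)=J(u)+\alpha_T(\delta-1)\|u-\bar u\|_2^2$. Throughout, the parameters are rational and satisfy
$$0<\alpha_S<1/\sqrt2,\qquad \alpha_T>0,\qquad \delta\ge1. \tag{2}$$
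This includes the values $0.5$, $0.4$, $1.1$ used in [9], and $\delta=1$ gives exact subspace minimization. The unique minimizer $u^*$ satisfies $J(u)-J(u^*)\ge\alpha_T\|u-u^*\|_2^2$.

For $N_2\le N_1$ let $\Omega_1=\{x\in\Omega:x_1\le N_1\}$ and $\Omega_2=\{x\in\Omega:x_1>N_2\}$. Let $V_i$ consist of the images supported in $\Omega_i$. A *local step* is
$$\mathcal S_i\bar u=\operatorname*{arg\,min}_{u\in\bar u+V_i}J^s(u,\bar u).$$
Written for the full image, the sequential and the parallel algorithm of [9] with $L,M\ge1$ inner iterations are
$$u^{(n+1)}=\mathcal S_2^M\mathcal S_1^Lu^{(n)}, \tag{3}$$
$$u^{(n+1)}=\tfrac12\big(\mathcal S_1^Lu^{(n)}+\mathcal S_2^Mu^{(n)}\big). \tag{4}$$
We always take $u^{(0)}=0$. For $1<\delta<2$, the estimate in [9, Theorem 1] reads
$$\|u^{(\infty)}-u^*\|_2\le\frac{\|\hat\eta\|_2}{\alpha_T(2-\delta)},$$
where $u^{(\infty)}$ and $\hat\eta$ are accumulation points of the iterates and of the multipliers.

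We call a pair $(q,\zeta)\in H^2\times H$ *admissible* for $u$ if, pointwise,
$$|q|\le1,\qquad q\cdot\nabla u=|\nabla u|,\qquad \zeta\in\alpha_S\,\partial|\cdot|(u-g).$$
An image $u\in\bar u+V_i$ equals $\mathcal S_i\bar u$ if
$$\nabla^*q+\zeta+2\alpha_T(u-g)+2\alpha_T(\delta-1)(u-\bar u)=0\quad\text{on }\Omega_i \tag{5}$$
for such a pair. Here admissibility of $q$ is needed only on stencils meeting $\Omega_i$, and that of $\zeta$ only on $\Omega_i$.

## 4 Construction of the Images

The iterates will consist of plateaus whose heights store numbers. A plateau pressed against two frozen plateaus takes the smaller of their heights. Three plateaus meeting in one stencil obey an affine relation, because a Euclidean unit vector $q(x)$ fixes the direction of $\nabla u(x)$. These two operations suffice to compute.

Put $\omega=1$ for algorithm (3) and $\omega=\frac12$ for algorithm (4), and let
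$$\rho=\tfrac45,\qquad\lambda=\tfrac9{10},\qquad\mu=(1-\omega)/\rho\in\{0,\tfrac58\}.$$
Constants $C$ and $O(\cdot)$ never depend on the machine input $k$, on the iteration, or on $L$ and $M$.

### 4.1 Counter Machines

By [13, Chapter 14] there is a counter machine for which it is undecidable whether it halts from the counter values $(k_1,k_2,\dots)=(k,0,\dots,0)$. We fix such a machine and denote its running time by $t(k)\le\infty$.

We may assume the following normal form. Instruction $j$ tests counter $i(j)$ and adds $D_{ji}\in\{0,\pm1\}$ to each counter $i$. It then jumps to $j^0$ if the tested counter was zero, and to $j^+$ otherwise. Counters never become negative. The machine starts at instruction $1$, and the halting instruction $j_*$ changes nothing and jumps to itself.

Consider vectors $y=(c_0,c_1,c_2,e,\pi,\xi)$, with one entry $\pi_j$ per instruction and one entry $\xi_i$ per counter. Abbreviate
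$$\sigma(t)=(3t-e)_+-(3t-2e)_+,\qquad z_j=\sigma(10\pi_j+10\xi_{i(j)}-19e),$$
$$d=(370c_1-200c_2-170c_0)_+ .$$
Define $\Gamma(y)$ by
$$\begin{aligned}
\Gamma_{c_0}&=(1-\mu)c_0-2\sigma(\pi_{j_*}),\qquad \Gamma_{c_i}=(\lambda^i-\mu)c_i\quad(i=1,2),\\
\Gamma_e&=(1-\mu)e+d,\\
\Gamma_\pi&=d\,\mathbf e_1+\sum_j\big[z_j\mathbf e_{j^0}+(\sigma(\pi_j)-z_j)\mathbf e_{j^+}-\mu\sigma(\pi_j)\mathbf e_j\big],\\
\Gamma_{\xi_i}&=\lambda^{k_i}d+\sum_j(\lambda^{D_{ji}}-\mu)\big[(\xi_i+4\pi_j-2e)_+-(4\pi_j-2e)_+\big].
\end{aligned}$$

Let $\bar y^0=(1,1,1,0,0,0)$, $\bar y^{n+1}=\mu\bar y^n+\Gamma(\bar y^n)$, and $n_k=t(k)+2$. For $n\le n_k$ we have $\bar c_i^n=\lambda^{in}$, so the argument of $d$ is $200(1-\lambda^n)(\lambda^n-0.85)$. This equals $0$ for $n=0$, equals $1$ for $n=1$, and is at most $-1$ afterwards. Thus $d$ loads the initial configuration exactly once.

For $2\le n\le n_k$ it follows by induction that $\bar e^n=1$, $\bar\pi^n=\mathbf e_j$ and $\bar\xi^n_i=\lambda^{l_i}$, where $j$ and $l_i$ are the instruction and the counters after $n-2$ steps. If $n_k<\infty$, then $\bar c_0^{\,n_k+1}=-1$.

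**Proposition 1.** *There are $C,\nu_0>0$ with the following property. Let $\nu\le\nu_0$ and $\bar n\le n_k+1$. Suppose that two sequences $(y^n)$, $(\tilde y^n)$ start at $\bar y^0$ and satisfy*
$$\|y^{n+1}-\mu y^n-\Gamma(\tilde y^n)\|_\infty\le\nu\lambda^k\rho^n\qquad(n<\bar n),$$
*as well as the same inequality with their roles exchanged. Then both stay within $C\nu$ of $\bar y^n$ for $n\le\bar n$.*

*Proof.* For $n\le2$ the deviation is $O(\nu\lambda^k)$ by Lipschitz continuity. For $2\le n\le n_k$, every argument of a positive part in $\Gamma(\bar y^n)$ has modulus at least $1$. As long as the deviation is small, these arguments keep their signs. Up to the assumed error we then have
$$\begin{aligned}
c_i^{n+1}&=\mu c_i^n+(\lambda^i-\mu)\tilde c_i^n, & e^{n+1}&=\mu e^n+(1-\mu)\tilde e^n,\\
\pi^{n+1}&=\mu\pi^n+\tilde e^n(\bar\pi^{n+1}-\mu\bar\pi^n), & \xi_i^{n+1}&=\mu\xi_i^n+(\bar\xi_i^{n+1}/\bar\xi_i^n-\mu)\tilde\xi_i^n,
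\end{aligned}$$
with the additional term $-2\tilde e^n$ in $c_0^{n+1}$ when $n=n_k$.

We measure deviations by their maximum over both sequences. Since $\mu<\lambda^2$, the coefficients for $c_i$ and $e$ are nonnegative with sum at most $1$. The errors are summable, so these deviations are $O(\nu)$. The deviation of $\pi$ is contracted by $\mu$ and forced by $O(\nu)$, hence it is $O(\nu)$.

Finally, $\xi_i^{n+1}/\bar\xi_i^{n+1}$ is a convex combination of $\xi_i^n/\bar\xi_i^n$ and $\tilde\xi_i^n/\bar\xi_i^n$, up to an error. Because $\bar\xi_i^{n+1}\ge\lambda^{k+n}$, this error is at most $\nu(\rho/\lambda)^n$, which is again summable. For small $\nu_0$ these bounds preserve the signs, which closes the induction. $\square$

Next we express $\Gamma$ through minima and linear maps. Let $\ell_1,\dots,\ell_m$ list the zero form, all arguments of positive parts in $\Gamma$, and the forms $\pm(y_i-\bar y^0_ic_0)$ for all coordinates $y_i$. These linear forms vanish at $\bar y^0$. Choose a rational $\kappa_0>0$ with $|\kappa_0\ell_j(y)|\le\|y\|_\infty/200$, and set, for $j=1,\dots,m$,
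$$(Py)_j=-c_0-\kappa_0\ell_j(y),\qquad (Py)_{m+j}=-c_0,\qquad \mathfrak m(b)_j=\min\{b_j,b_{m+j}\}.$$
Then $P\bar y^0=-\mathbf 1$ and $\mathfrak m(Py)_j=-c_0-\kappa_0\ell_j(y)_+$. Hence all $y_i$ and all $\ell_j(y)_+$ are linear functions of $\mathfrak m(Py)$. So there is a rational matrix $R$, affine in $\lambda^k$, with
$$R\,\mathfrak m(Py)=\Gamma(y)\quad\text{for all }y. \tag{6}$$
Let $F$ be the matrix whose rows $1,\dots,2m$ form $(\rho/\omega)PR$ and whose row $0$ repeats row $2m$.

### 4.2 Planar Networks

A network consists of *wires* $U$, which carry values $v(U)$, and of two kinds of *junctions*.

- A *gate* $(U,U',U'';\theta)$ has lower input $U$, upper input $U'$, output $U''$ and coefficient $\theta\notin\{0,1\}$. It stands for the relations
$$v(U)\le v(U'),\qquad v(U'')=(1-\theta)v(U)+\theta v(U').$$
- A *link* $U\preceq U'$ stands for $v(U)\le v(U')$. It has a *cost* $\kappa\in[0,1)$, which is zero unless stated otherwise.

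An *anchor* $[t]$ is a wire with prescribed value $t$. Every occurrence denotes a separate wire. A *circuit* is an acyclic network of gates and anchors $[0]$ in which every wire other than an input or an anchor is the output of exactly one gate. Its non-anchor wires are called *circuit wires*.

**Proposition 2.** *For any prescribed orderings of inputs $I_1,\dots,I_m$ and outputs $O_0,\dots,O_{2m}$ there is a circuit with the following properties.*

1. *It can be drawn in a rectangle without crossings, with the inputs and outputs in the given orders on opposite sides. The drawing is independent of $k$ and $\omega$. The coefficients are rational, computable from $k$, and lie in a fixed compact subset of $\mathbb R\setminus\{0,1\}$.*
2. *Let $\tau\ge0$ and $v(I)=w\in[-2\tau,-\tau/2]^m$. Change each coefficient by at most $\nu\le\nu_1$, where $\nu_1>0$ is fixed. Then the inputs of every gate are correctly ordered and all values are $O(\tau)$. Only the $I_j$ and $O_j$ can carry negative values, and $\|v(O)-Fw\|_\infty\le C\nu\tau$.*

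*Proof.* The gate $(I_j,[0],\cdot\,;2)$ produces $-w_j$. A gate with lower input $[0]$ multiplies a positive value by $\theta$. For positive $t,t'$, the identity
$$t\pm t'=(1-\theta)\frac t{1-\theta}+\theta\,\frac{t'}{|\theta|},\qquad\theta=\pm\theta_0,$$
realizes a sum or a difference by three gates. The inputs of the last gate are strictly ordered if $\theta_0>0$ is small compared with $1$ and $t'/t$. Two neighboring values $t,t'$ are exchanged without a crossing by forming $t+t'$ between them and subtracting $t$ on one side and $t'$ on the other.

Write $-F=F'-F''$, where $F'$ and $F''$ have rational entries in a fixed interval $[2,K]$. Branch each $-w_j$ and multiply the branches by the entries of $F'$ and $F''$. Sort the products by exchanges, add them by rows, and form $F'(-w)-F''(-w)=Fw$.

For $\tau=1$, all operands of sums and differences lie in a compact subset of $(0,\infty)$ independent of $k$, $w$ and $\theta_0$. So one rational $\theta_0$ serves throughout, and all sign and order conditions hold with a uniform margin. The values are polynomial in the coefficients and linear in $w$, which gives the second assertion. $\square$

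The full network has two *sides*. Each side consists of such a circuit and three further wires $A_1,A_2,A_3$, which will amplify the halting signal. With a tilde marking the wires of the other side, each side has the junctions
$$\begin{gathered}
I_j\preceq[0]\ \ (\text{cost }\varepsilon),\qquad I_j\preceq\tilde O_j,\qquad I_j\preceq\tilde O_{m+j}\qquad(j=1,\dots,m),\\
A_1\preceq[\gamma]\ \ (\text{cost }\varepsilon),\qquad A_1\preceq\tilde A_3,\\
A_1\preceq A_2\ \ (\text{cost }\varepsilon'),\qquad O_0\preceq A_2,\qquad[0]\preceq A_2,\qquad([0],A_2,A_3;2).
\end{gathered}$$
The small positive rationals $\varepsilon,\varepsilon',\gamma$ are chosen in Proposition 4. Links between the two sides are called *interface links*.

This network can be drawn without crossings, with the sides to the left and right of a vertical line. Bend each circuit into a horseshoe whose ends face the line, so that each input faces its two partners. Order the outputs so that $O_0$ lies on the outer edge. Below the horseshoes, draw on each side the path $A_1,A_2,A_3$ from the line back to the line. Then $O_0$ and $A_2$ both lie on the outer face and can be joined. Anchors are leaves and cause no crossings.

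### 4.3 Realization by Pixels

We now realize the wires as disjoint sets of pixels, away from the boundary of $\Omega$. Their complement is the *background*. A stencil contained in one wire is called *inner*.

**Proposition 3.** *There is an $N_0$, depending only on the machine, such that for*
$$N_0\le N_2\le N_1\le N-N_0 \tag{7}$$
*the wires can be chosen with the following properties.*

1. *The horizontal and vertical edges of the inner stencils of a wire form a connected graph on all its pixels.*
2. *Every wire of side $i$ lies in $\Omega_i$ and has a pixel outside $\Omega_{3-i}$. The anchors of side $i$, and the stencils of its junctions other than interface links, do not meet $\Omega_{3-i}$.*
3. *A stencil meeting several wires belongs to a junction of these wires and contains no background pixel. Every junction has a main stencil. For a gate it is the only stencil meeting all three wires. For a link $U\preceq U'$ it meets both wires, and $|\nabla1_{U'}|=1$ there.*
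4. *Every wire contains a pin, that is, a pixel lying in three inner stencils. It also contains a tip, that is, a pixel $x$ for which $\Delta(x)$ and $\Delta(x-(0,1))$ consist of $x$ and background.*

*Proof.* Use the following patterns. Letters denote wires, dots denote background, and capitals mark the main stencil.

```
        gate                     link
 . . c c . . . . .
 . . c c . . . . .          . . a . . . .
 . . c C b . . . .          . . a a . . .
 a a a A B b b b b          a a a A b b b
 a a a a a b b b b          a a a A B b b
```

The leads continue with width two, namely `a` to the left, `b` to the right and `c` upwards. All other surrounding pixels are background. Properties 1 and 3 hold in these patterns by inspection, and in a link the two wires are separated by a vertical line.

Enlarge the planar drawing and place a pattern at every junction, assigning the letters in the cyclic order given by the drawing. Join the leads of each wire by a lattice tree, keeping different trees well separated outside the patterns. Add to the wire all stencils $\Delta(x)$ with $x$ on its tree. Give each tree a dead end running right, down and right again. Its first corner is a pin and its last pixel is a tip.

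This fits into a grid of some size $2N_0\times2N_0$, with the two sides in its two halves. Finally, shift the right side together with the interface links by $N_1-N_0$ columns, and prolong the left leads of these links. This gives property 2. $\square$

Let $s=s_0\lambda^k$ with a small rational $s_0>0$. An image is *flat*, with values $v$, if it vanishes on the background and equals $s+v(U)$ on each wire $U$. Thus $u^{(0)}=0$ is flat with $v\equiv-s$. Let $u^*$ be the flat image with the prescribed values on the anchors, the value $0$ on all circuit wires, and the values $(\gamma,\gamma,2\gamma)$ on $(A_1,A_2,A_3)$. We make $u^*$ the minimizer by defining a field $p$ in three steps.

*Stencils meeting exactly two regions.* We declare one region $U^+$ to be the upper one. It is the wire if the other region is the background, and it is $U'$ in a link $U\preceq U'$. In a gate it is the wire with the larger value when $U,U',U''$ carry $0,1,\theta$. Put $p=\nabla1_{U^+}/|\nabla1_{U^+}|$. On the main stencil of a link of cost $\kappa$, multiply this by $1-\kappa$.

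*Main stencils of gates.* Here $\nabla1_{U'}$ and $\nabla1_{U''}$ are linearly independent. Put
$$p=\mathbf n(\theta):=\frac{\nabla1_{U'}+\theta\nabla1_{U''}}{|\nabla1_{U'}+\theta\nabla1_{U''}|}.$$
If a flat image satisfies the gate relations, its gradient on this stencil is a nonnegative multiple of $\mathbf n(\theta)$. Moreover,
$$\frac{d}{d\theta}\big(\mathbf n(\theta)\cdot\nabla1_{U''}\big)=\frac{d^2}{d\theta^2}\,|\nabla1_{U'}+\theta\nabla1_{U''}|>0. \tag{8}$$

*Remaining stencils.* Fix a rational $\alpha'\in(\alpha_S,1/\sqrt2)$ and, in each wire, a spanning tree of the graph in property 1. The components of $p$ correspond to grid edges. Set them to zero, except on the tree edges of non-anchor wires. There, work from the leaves towards the tip. Give the edge from each pixel to its parent the value $\pm\alpha'$, with a sign for which $|\nabla^*p|\ge\alpha'$ at that pixel. At the tip, $\nabla^*p\ge1+\sqrt2-\alpha'>\alpha'$ holds automatically.

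Now define
$$\zeta=-\max\{-\alpha_S,\min\{\nabla^*p,\alpha_S\}\},\qquad g=g_k:=u^*+\frac{\nabla^*p+\zeta}{2\alpha_T}. \tag{9}$$
The image $u^*$ satisfies all junction relations, with equality in the links of positive cost. Hence $(p,\zeta)$ is admissible for $u^*$, and (9) shows that $u^*$ minimizes $J$. The entries of $g_k$ are algebraic and computable from $k$. We record that
$$\begin{gathered}
|p|\le\sqrt2\,\alpha'<1\ \text{ on inner stencils},\\
g=u^*\ \text{ and }\ \zeta=0\ \text{ at the pins of anchors},\\
|g-u^*|\ge(\alpha'-\alpha_S)/(2\alpha_T)\ \text{ on non-anchor wires}.
\end{gathered} \tag{10}$$

## 5 Convergence Properties

We first show that a local step evaluates one side of the network. The three cases below will correspond to the time before, at and after halting.

**Proposition 4.** *The numbers $\varepsilon,\varepsilon',\gamma$ can be chosen independently of $k$ such that the following holds for all sufficiently small $s_0$, with constants independent of $s_0$. Let $\bar u$ be flat with values $\bar v$ in $[-s,3\gamma]$, and fix a side $i$. Put*
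$$w_j=\min\{\bar v(\tilde O_j),\bar v(\tilde O_{m+j}),0\},\qquad a=\min\{\bar v(\tilde A_3),\gamma\}.$$
*Assume that, for some $\tau\in[0,s]$,*
$$w\in[-2\tau,-\tau/2]^m,\qquad\bar v(\tilde I_j)\le-0.9\tau\ \text{ for all }j,\qquad\bar v(\tilde A_1)\le a,$$
*and that one of the following cases holds:*

- *(a) $\tau>0$, $a\le0$, and all entries of $Fw$ lie in $[-0.85\tau,-0.5\tau]$;*
- *(b) $\tau>0$, $a\le0$, and all entries of $Fw$ lie in $[0.5\tau,3\tau]$;*
- *(c) $\tau=0$ and $a\ge0$.*

*Then $\mathcal S_i\bar u$ is flat with values $v$ in $[-s,3\gamma]$, and the other side is unchanged. On side $i$ the anchors have their prescribed values, the circuit wires have values $O(\tau)$, and*
$$\begin{gathered}
v(I)=w,\qquad\|v(O)-Fw\|_\infty\le\tau/20,\\
v(A_1)=a,\qquad v(A_2)=\max\{a,v(O_0),0\},\qquad\tfrac32v(A_2)\le v(A_3)\le3v(A_2).
\end{gathered} \tag{11}$$
*In case (a), if $|\bar v|\le\bar\tau$ on the circuit wires of side $i$, then*
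$$\|v(O)-Fw\|_\infty\le C\tau(\tau+\bar\tau). \tag{12}$$
*In case (c) with $a=\gamma$,*
$$|v(A_3)-2\gamma|\le(1-1/\delta)\,|\bar v(A_3)-2\gamma|. \tag{13}$$

*Proof.* We choose $\varepsilon,\varepsilon',\gamma,s_0$ in this order, each sufficiently small in terms of the preceding ones. We look for a flat image $u$ which has the values $\bar v$ on the other side and the prescribed values on the anchors of side $i$. By (5) and (9) it suffices to find an admissible pair $(q,\zeta')$ with
$$\nabla^*(q-p)+\zeta'-\zeta+f=0\quad\text{on }\Omega_i, \tag{14}$$
where
$$f=2\alpha_T\big(u-u^*+(\delta-1)(u-\bar u)\big).$$
The function $f$ vanishes on the background and has a constant value $f_U$ on each wire $U$.

*Step 1: balance of each wire.* We first let $q$ differ from $p$ only on the main stencils of junctions involving side $i$. There we take $q=\mathbf n(\theta')$ for a gate and $q=(1-\Lambda)\nabla1_{U'}$ for a link $U\preceq U'$. For each non-anchor wire $U$ of side $i$ we require
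$$|U|f_U+\sum_x(q-p)(x)\cdot\nabla1_U(x)=0. \tag{15}$$
A link contributes $\kappa-\Lambda$ to the equation of its upper wire and $\Lambda-\kappa$ to that of its lower wire. A gate contributes $O(|\theta'-\theta|)$ to each of its wires. By (8), the equation of its output wire can be solved smoothly for $\theta'$ near $\theta$ whenever the other terms are small.

Take arbitrary trial values in $[-3\gamma,3\gamma]$ on the non-anchor wires of side $i$, so that $f=O(\gamma)$. Solve (15) in the following order, with $\Lambda=0$ on all links that are not selected.

1. The equation for $A_3$ gives $\theta'=2+O(\gamma)$.
2. For $A_2$, select its link with $[0]$, $O_0$ or $A_1$ in case (a), (b) or (c), respectively. This gives $\Lambda=\varepsilon'+O(\gamma)$.
3. The equations for the gate outputs of the circuit, taken from the outputs backwards, give $\theta'=\theta+O(\varepsilon')$.
4. For $I_j$ and $A_1$, select a link at which the minimum defining $w_j$ or $a$ is attained. This gives $\Lambda=\varepsilon+O(\varepsilon')$.

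All $\Lambda$ lie in $[0,1]$. Now evaluate the circuit at $w$ with the coefficients $\theta'$. Define $v(A_1)$ and $v(A_2)$ by (11), and $v(A_3)$ by its gate with coefficient $\theta'$. By Proposition 2 the new values satisfy (11) and lie in $[-s,3\gamma]$. They depend continuously on the trial values, since the selected links do not depend on them. Brouwer's theorem yields a fixed point, and we let $u$ be the corresponding flat image.

*Step 2: admissibility.* We have $u\ge0$, so $q=p$ is admissible next to the background. Each gate of side $i$ satisfies its relations with the coefficient $\theta'$. This coefficient lies in the same component of $\mathbb R\setminus\{0,1\}$ as $\theta$, so $q$ is admissible on all stencils of the gate.

The link inequalities follow from (11) and from
$$v(O_j)\ge-0.9\tau\ge\max_l\bar v(\tilde I_l),\qquad v(A_3)\ge a\ge\bar v(\tilde A_1).$$
Equality holds in every selected link. For $A_2$ this uses the assumed sign of $a$ and the fact that $v(O_0)$ is negative, positive or zero in case (a), (b) or (c), respectively. Hence $q$ is admissible on every stencil meeting $\Omega_i$.

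Also $\zeta$ is admissible on $\Omega_i$. Indeed, at each pixel either $u=u^*$, or $|u-u^*|\le3\gamma<|g-u^*|$ by (10).

*Step 3: balance of each pixel.* The residual $\nabla^*(q-p)+f$ is $O(\varepsilon)$ and vanishes on the background. Within each wire we move it along the spanning tree to a single pixel. This changes $q$ by $O(\varepsilon)$ on inner stencils, where $\nabla u=0$, so $q$ remains admissible by (10).

On a non-anchor wire of side $i$ nothing remains, by (15). On an anchor of side $i$ we move the residual to the pin and absorb it into $\zeta'$, which may take any value in $[-\alpha_S,\alpha_S]$ there. On a wire of the other side we move it to a pixel outside $\Omega_i$. With $\zeta'=\zeta$ elsewhere, (14) holds, and hence $u=\mathcal S_i\bar u$.

*Step 4: the finer estimates.* In case (a), the link $O_0\preceq A_2$ has $\Lambda=\kappa=0$. The changes $\theta'-\theta$ in the circuit are therefore caused only by the values $f_U=O(\tau+\bar\tau)$ on circuit wires. Proposition 2 gives (12).

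In case (c) with $a=\gamma$ we have $v(A_3)=\theta'\gamma$. By (8), the gate term in (15) for $A_3$ has the sign of $v(A_3)-2\gamma$. Consequently
$$\big(v(A_3)-2\gamma\big)\Big(\delta\big(v(A_3)-2\gamma\big)-(\delta-1)\big(\bar v(A_3)-2\gamma\big)\Big)\le0,$$
which implies (13). $\square$

**Theorem 1.** *Fix rational parameters satisfying (2), a grid and two stripes satisfying (7), and one of the algorithms (3) and (4) with $u^{(0)}=0$. There are $\beta>0$ and a computable sequence of images $g_k$ with algebraic entries such that the following holds for $g=g_k$ and all $L,M\ge1$.*

1. *If the machine halts on input $k$, then $u^{(n)}\to u^*$.*
2. *If it does not halt, then $u^{(n)}\to u^{(\infty)}$, where*
$$\|u^{(\infty)}-u^*\|_2=\beta\qquad\text{and}\qquad\|u^{(\infty)}-u^*\|_\infty\ge\tfrac23\|u^*\|_\infty .$$
3. *In both cases, $\|u^{(n)}-u^*\|_2\ge\beta$ for all $n\le t(k)/2$.*

*Proof.* We take the images (9) and put $\tau_n=s\rho^n$. For (3), a *round* is a block of $L$ or $M$ local steps on one side. For (4), it is a full iteration, in which both sides are active. Rounds are numbered from $0$.

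For a side active in round $n$, let $\tilde b^n$ be the values which it sees on $\tilde O_1,\dots,\tilde O_{2m}$. Let $o^n$ be the values on $O_1,\dots,O_{2m}$ after its last local step, and let $b^{n+1}$ be these values at the end of the round. For (4) this defines two sequences $b,\tilde b$, one for each side. For (3) it defines a single sequence $b=\tilde b$. In both cases
$$b^0=-s\mathbf 1,\qquad b^{n+1}=(1-\omega)b^n+\omega o^n .$$
All statements below also hold with the tildes exchanged. Define
$$y^0=\bar y^0,\qquad y^{n+1}=\mu y^n+R\,\mathfrak m(\tilde b^n/\tau_n),\qquad E^n=b^n/\tau_n-Py^n .$$
Then $E^0=0$. Omitting the repeated row $0$ of $F$, we obtain
$$F\mathfrak m(\tilde b^n)=\frac{\tau_{n+1}}\omega P(y^{n+1}-\mu y^n),\qquad E^{n+1}=\mu E^n+\frac\omega{\tau_{n+1}}\big(o^n-F\mathfrak m(\tilde b^n)\big). \tag{16}$$

*Simulation.* We claim that for $n\le n_k$ the vector $\tilde b^n/\tau_n$ is within $1/100$ of $-\mathbf 1$. We also claim that Proposition 4 applies to all local steps of round $n$ with $\tau=\tau_n$, in case (a) if $n<n_k$ and in case (b) if $n=n_k$.

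Assume this for all rounds $j<n$. Since $1-\omega<\rho$, the circuit values of an active side are $O(\tau_j)$ throughout round $j$. So (12) gives
$$\|o^j-F\mathfrak m(\tilde b^j)\|_\infty\le C\tau_j^2 .$$
As $\mu<\rho$, it follows from (16) that $\|E^j\|_\infty\le Cs\rho^j$ for $j\le n$. By (6), Proposition 1 applies with $\nu=Cs_0$ and yields
$$\|y^j-\bar y^j\|_\infty\le Cs_0\qquad(j\le n+1).$$

For small $s_0$, independent of $k$ and $n$, the vectors $\tilde b^n/\tau_n$ and $Py^n$ are therefore within $1/100$ of $-\mathbf 1$. Likewise, $Py^{n+1}$ is within $1/100$ of $-\bar c_0^{\,n+1}\mathbf 1$. Hence $w=\mathfrak m(\tilde b^n)$, and by (16) the entries of $Fw/\tau_n$ are within $0.03$ of $(\rho/\omega)(\mu-\bar c_0^{\,n+1})$. This number takes the following values.

| | $n<n_k$ | $n=n_k$ |
|---|---|---|
| algorithm (3) | $-0.8$ | $0.8$ |
| algorithm (4) | $-0.6$ | $2.6$ |

It remains to check the other hypotheses of Proposition 4. Flatness, the range $[-s,3\gamma]$ and the inequality $v(A_1)\le\min\{v(A_3),\gamma\}$ hold initially and are preserved by the local steps and by averaging. The input values are convex combinations of $-s$ and earlier values $w_j$, so they are at most $-0.9\tau_n$. Finally, $a\le0$, because case (a) returns $v(A_2)=v(A_3)=0$. This proves the claim.

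*Assertions 2 and 3.* Define $\beta>0$ by
$$\beta^2=\gamma^2\sum_{\text{both sides}}\big(|A_1|+|A_2|+4|A_3|\big),$$
which is independent of $k$. Until round $n_k$ begins, the values on $A_1,A_2,A_3$ are nonpositive. Since $u^{(n)}$ is reached after at most $2n$ rounds, assertion 3 follows.

If $n_k=\infty$, the values on the circuit wires and on $A_1,A_2,A_3$ tend to $0$, and those on the anchors tend to their prescribed values. The limit thus has $\ell^2$-distance $\beta$ and $\ell^\infty$-distance $2\gamma$ from $u^*$. As $\|u^*\|_\infty=s+2\gamma\le3\gamma$, assertion 2 follows.

*Assertion 1.* Let $n=n_k<\infty$. For (3), the table and (11) show that the outputs and $A_3$ on the active side have positive values after round $n$. For (4) the same holds on both sides. Indeed, local values exceeding $2.5\tau_n$ are averaged with old values, which are at least $-1.01\tau_n$ on $O_1,\dots,O_{2m}$ and equal to $-2^{-n}s\ge-\tau_n$ on $A_3$.

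By induction, all later steps fall under case (c), since they return zero on the circuit wires and a positive value on $A_3$. Let $a_n>0$ be the smallest value of $a$ in round $n>n_k$. By (11), for either algorithm,
$$a_{n+1}\ge\min\{\tfrac54a_n,\gamma\}.$$
So $a=\gamma$ after finitely many rounds. From then on each local step reproduces $u^*$ on all wires of its side except $A_3$, where it contracts the error by (13). Hence $u^{(n)}\to u^*$. $\square$

**Corollary 1.** *In the setting of Theorem 1, with $L$ and $M$ fixed, no algorithm performs any of the following tasks on all images $g_k$:*

1. *deciding whether $u^{(n)}\to u^*$;*
2. *computing the limit $u^{(\infty)}$ in $\ell^2$, or the number $\|u^{(\infty)}-u^*\|_2$, with error at most $\beta/3$;*
3. *returning an integer $\bar n$ such that, if $u^{(n)}\to u^*$, then $\|u^{(n)}-u^*\|_2<\beta$ for some $n\le\bar n$;*
4. *deciding, for a given rational $J^*>\min J$, whether the stopping test $J(u^{(n)})\le J^*$ of [9, Section 4] is ever met.*

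*Proof.* Each task would decide halting. For tasks 1 and 2 this follows from Theorem 1, since $u^*$ is computable from $k$. Task 3 would give $t(k)<2\bar n$ whenever $t(k)$ is finite. For task 4, choose $J^*$ strictly between $J(u^*)$ and $J(u^*)+\alpha_T\beta^2$. $\square$

The Euclidean norm in (1) is essential, as a standard comparison argument shows.

**Proposition 5.** *Replace $|\nabla u(x)|$ in (1) by $\|\nabla u(x)\|_1$. Then (3) and (4) converge for every $g$, and the limit is $1$-Lipschitz in $g$ with respect to $\|\cdot\|_\infty$. For algebraic $g$ it can be computed to any prescribed accuracy.*

*Proof.* Every term of $J^s$ is now a convex function of a difference of two entries of $(u,\bar u,g)$. The same is true of the constraint $u=\bar u$ outside $\Omega_i$. The local objective is therefore submodular in $(u,\bar u,g)$, and its unique minimizer is nondecreasing in $(\bar u,g)$. Adding a constant to $\bar u$ and $g$ adds it to the minimizer. As in [3], these two properties make $\mathcal S_i$ nonexpansive in $(\bar u,g)$ for $\|\cdot\|_\infty$. The same then holds for the iteration map.

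Each local step lowers $J$ by at least $\alpha_T$ times its squared length. Together with the convexity of $J$, this shows that the iterates are bounded and that $u^{(n+1)}-u^{(n)}\to0$. So their accumulation points are fixed points. The distance to a fixed point never increases, hence the iterates converge. The Lipschitz bound passes to the limit.

The iterates and the set of fixed points are semialgebraically definable. By [15] we can therefore test whether $u^{(n)}$ is within a rational distance $\nu>0$ of a fixed point. This eventually happens, and then $\|u^{(n)}-u^{(\infty)}\|_\infty\le2\nu$. $\square$

*Remark 1.* Theorem 1 is a worst-case statement in exact arithmetic. It does not conflict with the good behaviour on a natural image reported in [9], and we have not estimated $N_0$ or $\beta$. The $\ell^1$-term holds the anchors in place, so the proof does not cover $\alpha_S=0$. Nor does it show that the grey values can be chosen rational.
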